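# Regression between latent variables with level-dependent errors: four indicators are necessary and sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimation of the regression function between latent variables is studied in a common factor model whose measurement errors may depend on the latent variable in an unknown way. The indicators are conditionally independent, their conditional means are linear, and one of them is complete. It is shown that a universally consistent estimate exists if and only if there are at least four indicators, two of which are parallel. In this case an explicit penalized least squares estimate is strongly consistent in any dimension, under weak moment conditions and without smoothness assumptions. Three parallel indicators determine the regression function uniquely, but no estimate based on them is consistent even for all infinitely differentiable regression functions. The same step from three to four indicators decides whether uniformly valid confidence intervals for the risk of a predictor can shrink to a point.

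*Key words and phrases:* Latent variables, nonclassical measurement error, nonparametric regression, parallel indicators, universal consistency.

*AMS classification:* Primary 62G08; secondary 62G20, 62H25.

## 1 Introduction

Let $(Z_1,Z_2)$ be a random vector in $\mathbb R^q\times\mathbb R$ with $\mathbf EZ_2^2<\infty$. The best mean square predictor of $Z_2$ from $Z_1$ is the regression function $m(z)=\mathbf E\{Z_2|Z_1=z\}$. The excess risk of an estimate $m_n$ is its $L_2$ error

$$\int|m_n(z)-m(z)|^2\,\mathbf P_{Z_1}(dz).\tag{1}$$

Stone (1977) proved that, given a sample of $(Z_1,Z_2)$, a single estimate makes (1) tend to zero for every distribution. The theory which grew out of this theorem is presented in Györfi et al. (2002).

In psychology, economics and epidemiology one often observes only noisy indicators of $Z_1$ and $Z_2$. The common factor model describes them by

$$X^{(j)}=a_jZ_1+\epsilon_j\quad(j=1,\dots,d),\qquad Y=Z_2+\epsilon_0,\tag{2}$$

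where the loadings $a_j$ and the distributions of the errors are unknown. Kelava et al. (2017) estimated $m$ consistently in this model, given a bound on its Lipschitz constant. Kohler, Müller and Walk (2014) removed every smoothness assumption and obtained an analogue of Stone's theorem for subgaussian variables, $q=1$ and three indicators per latent variable.

Both results require the errors to be independent of the latent variables. This excludes many ordinary measurements. The variance of a count grows with its mean, laboratory errors are often multiplicative, and an unbiased score on a bounded scale has little variance near the ends of the scale. We ask whether Stone's theorem holds when the error distributions vary with the latent level in an unknown way.

We keep the conditional independence of the indicators and the linearity of their conditional means. The nonvanishing of characteristic functions is replaced by its usual generalization, completeness. Two indicators are called *parallel* if they have the same conditional distribution given $Z_1$, as when a measurement is repeated (cf. Lord and Novick (1968)). The answer is as follows.

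*A universally consistent estimate exists if and only if $d\ge4$ and two of the indicators are parallel.*

The failure for three parallel indicators is not a failure of identification. They determine $m$ uniquely, and $m$ can be estimated consistently if a Lipschitz bound is known. What becomes impossible is the removal of this bound, which is the step taken by Kohler, Müller and Walk (2014) for independent errors.

For the positive result we look for a function of an indicator whose conditional mean is close to $e^{it^TZ_1}$. The function $u(s,z)=e^{ist^Tz}$ solves $\partial_su=it^Tz\,u$. With four indicators, the squared residual of any candidate in this equation is the mean of an observable variable. So the data yield an upper bound on the approximation error, without any knowledge of how ill-posed the problem is.

Most earlier work on repeated measurements rests on the identity of Kotlarski (1967) or on related Fourier arguments, and needs at least one error to be independent of the latent variable. See Li and Vuong (1998), Schennach (2004), Delaigle, Hall and Meister (2008) and Capitao-Miniconi, Gassiat and Lehéricy (2025). The completeness approach to dependent errors is due to Hu and Schennach (2008), whose sieve estimate requires densities in a given smoothness class. We do not use their results. Latent variables with finitely many values are treated by Allman, Matias and Rhodes (2009) and Bonhomme, Jochmans and Robin (2016).

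The closest antecedent of our threshold is due to Vandermeulen and Scott (2019). They show that three conditionally i.i.d. observations determine a finite mixture with linearly independent components among mixtures with no more components, while four are in general needed to determine it among all finite mixtures. That result concerns uniqueness. In our class uniqueness already holds with three indicators, and the threshold concerns the existence of estimates. Abstract conditions for this existence go back to Le Cam and Schwartz (1960). We know of no earlier distribution-free consistency theorem for unknown level-dependent errors, and of no earlier converse.

### 1.1 Notation

We write $\mu=\mathbf P_{Z_1}$ and $X=(X^{(1)},\dots,X^{(d)})$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mu)$. The point mass at $x$ is $\delta_x$, and $d_{TV}(\nu,\nu')=\sup_B|\nu(B)-\nu'(B)|$. The data are $n$ independent copies of $(X,Y)$, and $\mathbf E_n$ denotes the average over them. We set

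$$R(f)=\big(\mathbf E|f(Z_1)-Y|^2\big)^{1/2},\qquad (Ag)(z)=\mathbf E\{g(X^{(1)})|Z_1=z\},$$

where data-dependent functions $f$ and $g$ are held fixed in the expectations. An estimate is weakly (strongly) consistent if (1) tends to zero in probability (almost surely).

### 1.2 Outline

Section 2 contains the assumptions and the construction of the estimate. The results are stated in Section 3 and proved in Section 4.

## 2 Definition of the estimate

Let $1\le r\le d$, and let the indicators $X^{(j)}$ in (2) take values in $\mathbb R^q$. We denote by $\mathcal P(d,r)$ the class of all models with the following properties.

**B1)** The $q\times q$ matrices $a_1,\dots,a_d$ and $\mathbf E\{Z_1Z_1^T\}$ are invertible, and $a_1=I$.

**B2)** $Y$ and $Z_2$ are square integrable, and $|X|$ has a finite moment of some order greater than two.

**B3)** Given $Z_1$, the variables $X^{(1)},\dots,X^{(d)},Y$ are independent, with means $a_1Z_1,\dots,a_dZ_1,m(Z_1)$.

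**B4)** $X^{(1)}$ is complete: if $g\in L_1(\mu)$ and $\mathbf E\{g(Z_1)|X^{(1)}\}=0$ a.s., then $g=0$ $\mu$-a.e.

**B5)** $X^{(1)},\dots,X^{(r)}$ are parallel.

For $r=1$ condition B5) is void. If $\epsilon_1$ is independent of $Z_1$ and its characteristic function has no zeros, then B4) follows by taking Fourier transforms. It also holds for Poisson counts with mean $Z_1$, and for a positive $Z_1$ with lognormal or gamma multiplicative errors. The estimate is not told the form of the errors.

Now let $d\ge4$ and $r\ge2$. Then $a_2=I$, and $\mathbf E\{X^{(j)}X^{(1)T}\}=a_j\mathbf E\{Z_1Z_1^T\}$ for $j\ge2$. We therefore estimate $b_j=a_j^{-1}$ by

$$\hat b_j=\mathbf E_n\{X^{(2)}X^{(1)T}\}\big(\mathbf E_n\{X^{(j)}X^{(1)T}\}\big)^{-1}\qquad(j=3,4),\tag{3}$$

with $\hat b_j=I$ if the inverse does not exist.

Let $t_1,t_2,\dots$ run through $\mathbb Q^q$ in such a way that $|t_k|\le k$. Let $\phi_1=1,\phi_2,\dots$ run through the functions $\cos(t^Tx)$ and $\sin(t^Tx)$ with $t\in\mathbb Q^q$. Set $K_n=\lceil\log(n+1)\rceil$, and let $\mathcal H_n$ consist of the functions

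$$h(s,x)=1+\sum_{j,k=1}^{K_n}c_{j,k}\,s^j\phi_k(x)\qquad(s\in[0,1],\ x\in\mathbb R^q)$$

with complex coefficients $|c_{j,k}|\le K_n$. Define $D_{t,h}(s,x,v)=\partial_sh(s,x)-it^Tv\,h(s,x)$ and

$$T_n(t,h)=\operatorname{Re}\int_0^1\mathbf E_n\Big\{D_{t,h}(s,X^{(1)},\hat b_3X^{(3)})\,\overline{D_{t,h}(s,X^{(2)},\hat b_4X^{(4)})}\Big\}\,ds.\tag{4}$$

This is a quadratic function of the coefficients of $h$. In the first step we compute, for $k\le K_n$,

$$\hat h_k=\arg\min_{h\in\mathcal H_n}T_n(t_k,h),\qquad \hat w_k=\big(|T_n(t_k,\hat h_k)|+1/K_n\big)^{1/2}.$$

The variable $\hat h_k(1,X^{(1)})$ is a substitute for $e^{it_k^TZ_1}$, and $\hat w_k$ will bound its conditional bias.

In the second step we fit a trigonometric polynomial by means of these substitutes. For $c\in\mathcal C_n=\{c\in\mathbb C^{K_n}:\max_k|c_k|\le K_n\}$ put

$$f_c(z)=\operatorname{Re}\sum_kc_ke^{it_k^Tz},\qquad g_c(x)=\operatorname{Re}\sum_kc_k\hat h_k(1,x),\qquad \operatorname{pen}_n(c)=\sum_k\hat w_k|c_k|.$$

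With $L_n(g)=\mathbf E_n\{(g(X^{(1)})-Y)(g(X^{(2)})-Y)\}$, the estimate is

$$m_n=f_{\hat c},\qquad \hat c=\arg\min_{c\in\mathcal C_n}\Big(|L_n(g_c)|^{1/2}+\operatorname{pen}_n(c)\Big).\tag{5}$$

The criterion has the form of the square-root lasso of Belloni, Chernozhukov and Wang (2011). All criteria are continuous on compact sets, so measurable minimizers exist.

## 3 Main results

**Theorem 1.** *Let $d\ge4$ and $r\ge2$. For every model in $\mathcal P(d,r)$ the estimate (5) satisfies*

$$\int|m_n(z)-m(z)|^2\,\mathbf P_{Z_1}(dz)\to0\quad a.s.$$

With three indicators the following remains true.

**Theorem 2.** *a) Two models in $\mathcal P(3,2)$ with the same distribution of $(X,Y)$ have the same $\mu$, and their regression functions agree $\mu$-a.e.*

*b) For each $B>0$ there is an estimate, depending on $B$, which is strongly consistent for all models in $\mathcal P(3,2)$ in which $|Z_1|$, $|m|$ and the Lipschitz constant of $m$ are at most $B$.*

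For the converse let $q=1$. Call a model in $\mathcal P(d,r)$ *simple* if all $a_j$ equal one, every $X^{(j)}$ is complete and bounded by $5$ in absolute value, and $Y=Z_2=m(Z_1)\in\{0,1\}$. Fix an infinitely differentiable function $m_0$ with $m_0(z)=1$ for $|z|\le5/4$ and $m_0(z)=0$ for $|z|\ge7/4$.

**Theorem 3.** *Let $q=1$, and let $d\le3$ or $r=1$. Let $m_n$ be any estimate, possibly randomized, which is weakly consistent for all simple models in which $Z_1$ takes finitely many values. Then there is a simple model with regression function $m_0$ for which*

$$\limsup_{n\to\infty}\mathbf P\Big\{\int|m_n(z)-m_0(z)|^2\,\mathbf P_{Z_1}(dz)\ge\frac1{16}\Big\}=1.$$

**Corollary 1.** *For all $q\ge1$ and $1\le r\le d$ the following are equivalent.*

*(i) Some estimate is strongly consistent for all models in $\mathcal P(d,r)$.*

*(ii) Some estimate is weakly consistent for all models in $\mathcal P(d,r)$ with an infinitely differentiable regression function.*

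*(iii) $d\ge4$ and $r\ge2$.*

The model in Theorem 3 is tailored to the estimate. For confidence statements the threshold appears at ordinary models as well. Let $\mathcal B(d)$ be the class of models with $q=1$, $a_j=1$, $|X^{(j)}|\le1$ and $|Y|\le1$ which satisfy B3), and B5) with $r=d$. Completeness is not part of this definition.

**Theorem 4.** *a) Let $d\ge4$ and let $f$ be continuous. There are intervals $I_n$, computed from the data, with*

$$\inf_{\mathcal B(d)}\mathbf P\{R(f)\in I_n\}\to1,$$

*whose lengths tend to zero almost surely for every model in $\mathcal B(d)$ satisfying B4).*

*b) Let $d=3$ and $f(z)=z^2$. Let $I_n$ be intervals with $\liminf_n\inf\mathbf P\{R(f)\in I_n\}>1/2$, where the infimum is over the models in $\mathcal B(3)$ satisfying B4). Consider any such model in which $Z_1$ is not almost surely a function of $Y$, and in which the conditional distributions of $X^{(1)}$ have densities with respect to one probability measure that are uniformly bounded away from zero and infinity. In this model the lengths of $I_n$ do not tend to zero in probability.*

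**Remark 1.** Theorem 1 imposes no smoothness on $m$, $\mu$ or the errors. It also allows a multivariate $Z_1$ and needs no exponential moments, two points raised in Remarks 2 and 3 of Kohler, Müller and Walk (2014). It does not contain their theorem, since it uses a fourth indicator and a parallel pair. By Corollary 1, neither can be dispensed with once independence of the errors is weakened to B3).

**Remark 2.** In Theorem 3 the response $Z_2$ is observed exactly, so further indicators of $Z_2$ would not help. Smooth error densities would not help either. Adding independent standard normal noise to each $X^{(j)}$ preserves B1)–B5), and an estimate based on the noisy data is a randomized estimate based on the original data.

**Remark 3.** The latent variable constructed for Theorem 3 is discrete. We do not decide whether three indicators suffice for consistency when $Z_1$ is assumed to have a density, and we do not study rates of convergence.

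## 4 Proofs

Put $u_k=A\phi_k$, so that $|u_k|\le1$, and let $\mathcal H=\bigcup_n\mathcal H_n$. For $h\in\mathcal H$ define $u_h(s,\cdot)=Ah(s,\cdot)=1+\sum_{j,k}c_{j,k}s^ju_k$ and

$$T(t,h)=\int_0^1\!\!\int|\partial_su_h(s,z)-it^Tz\,u_h(s,z)|^2\,\mu(dz)\,ds.\tag{6}$$

This is finite because $Z_1=\mathbf E\{X^{(1)}|Z_1\}$ is square integrable. The first part of the next lemma is the familiar residual bound for a unitary evolution equation. The second part is the only place where the fourth indicator is needed.

**Lemma 1.** *Assume B2) and B3). For $h\in\mathcal H$ and $t\in\mathbb R^q$,*

$$\int|u_h(1,z)-e^{it^Tz}|^2\mu(dz)\le T(t,h).\tag{7}$$

*If moreover $d\ge4$, $a_3$ and $a_4$ are invertible, and $X^{(1)}$ and $X^{(2)}$ are parallel, then*

$$T(t,h)=\int_0^1\mathbf E\Big\{D_{t,h}(s,X^{(1)},b_3X^{(3)})\,\overline{D_{t,h}(s,X^{(2)},b_4X^{(4)})}\Big\}\,ds.\tag{8}$$

**Proof.** Since $u_h(0,z)=1$,

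$$e^{-it^Tz}u_h(1,z)-1=\int_0^1e^{-ist^Tz}\big(\partial_su_h(s,z)-it^Tz\,u_h(s,z)\big)\,ds.$$

The Cauchy–Schwarz inequality gives (7). Given $Z_1=z$, the two $D$-terms in (8) are independent, and each has mean $\partial_su_h(s,z)-it^Tz\,u_h(s,z)$. This gives (8). □

**Lemma 2.** *Assume B2)–B4). The span of $u_1,u_2,\dots$ is dense in $L_2(\nu)$, where $\nu(dz)=(1+|z|^2)\mu(dz)$, and hence in $L_2(\mu)$. Moreover, $\inf_{h\in\mathcal H}T(t,h)=0$ for every $t$.*

**Proof.** Let a real $g\in L_2(\nu)$ be orthogonal to all $u_k$. As $\nu$ is finite, $\tilde g(z)=(1+|z|^2)g(z)$ belongs to $L_1(\mu)$, and $\mathbf E\{\tilde g(Z_1)\phi_k(X^{(1)})\}=0$ for all $k$. Thus the Fourier transform of the finite signed measure $B\mapsto\mathbf E\{\tilde g(Z_1)1_B(X^{(1)})\}$ vanishes on $\mathbb Q^q$, and by continuity everywhere. So $\mathbf E\{\tilde g(Z_1)|X^{(1)}\}=0$, and B4) yields $g=0$.

For the last assertion let $\tau(z)=t^Tz\,1_{\{|z|\le M\}}$, and insert

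$$v(s,z)=1+\sum_{j=1}^Js^j\,\frac{(i\tau(z))^j}{j!}$$

in place of $u_h$ in (6). As $J\to\infty$, the functions $v$ and $\partial_sv$ converge uniformly to $e^{is\tau}$ and $i\tau e^{is\tau}$. So the integral tends to $\int_{|z|>M}|t^Tz|^2\mu(dz)$, and it is arbitrarily small for suitable $M$ and $J$. For fixed $J$, the integral is a continuous function of the coefficients of $s,\dots,s^J$, regarded as elements of $L_2(\nu)$. By the first assertion we may replace these coefficients by complex linear combinations of the $u_k$, at an arbitrarily small cost. The resulting function is $u_h$ for some $h\in\mathcal H$. □

Let $\gamma_n$ be the maximum of $|\mathbf E_nW-\mathbf EW|$ over the variables

$$W=\xi\,\phi_k(X^{(1)})\phi_l(X^{(2)})\qquad(k,l\le K_n),\tag{9}$$

where $\xi$ is $1$, $Y$, a coordinate of $X$, or a product of two coordinates of $X$. Let $\mathcal G_n$ be the set of real linear combinations of $\phi_1,\dots,\phi_{K_n}$ with coefficients bounded by $2K_n^4$. It contains every $g_c$ with $c\in\mathcal C_n$. Put

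$$\Delta_n=\max_{k\le K_n}\sup_{h\in\mathcal H_n}|T_n(t_k,h)-T(t_k,h)|,\qquad \Delta_n'=\sup_{g\in\mathcal G_n}|L_n(g)-R(Ag)^2|.$$

**Lemma 3.** *a) Under B2), $K_n^N\gamma_n\to0$ a.s. for every $N$.*

*b) Under the assumptions of Theorem 1, $K_n\Delta_n\to0$ and $\Delta_n'\to0$ a.s.*

*c) On $\mathcal B(d)$ with $d\ge4$, use $\hat b_3=\hat b_4=1$ in (4). Then $\sum_n\sup_{\mathcal B(d)}\mathbf P\{\max(\Delta_n,\Delta_n')>1/K_n\}<\infty$.*

**Proof.** a) The $O(K_n^2)$ variables (9) are dominated by $V=1+|Y|+|X|^2$, and $\mathbf EV^{1+\kappa}<\infty$ for some $\kappa\in(0,1)$. By Hoeffding's inequality, the average of $W1_{\{V\le n^{1/4}\}}$ deviates from its mean by more than $n^{-\kappa/4}$ with probability at most $2\exp(-n^{(1-\kappa)/2}/2)$. The remaining part of $W$ contributes at most $n^{-\kappa/4}(\mathbf E_nV^{1+\kappa}+\mathbf EV^{1+\kappa})$. The Borel–Cantelli lemma and the strong law of large numbers give $\gamma_n=O(n^{-\kappa/4})$ a.s.

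b) By (3) and B1), $\hat b_j-b_j=O(\gamma_n)$ a.s. Expand the products in (4) and (8). Each becomes a linear combination of empirical or true means of the variables (9). The number of terms and the coefficients are bounded by powers of $K_n$, apart from at most two factors which are entries of $\hat b_3,\hat b_4$ or of $b_3,b_4$. Hence $\Delta_n=O(K_n^N\gamma_n)$ a.s. for some $N$.

Conditioning on $(Z_1,Y)$ shows that $\mathbf E\{(g(X^{(1)})-Y)(g(X^{(2)})-Y)\}=R(Ag)^2$. The same expansion then gives

$$\Delta_n'\le O(K_n^N\gamma_n)+|\mathbf E_nY^2-\mathbf EY^2|.$$

Now apply a) and the strong law.

c) Here the constants in these two bounds are deterministic and do not depend on the model. The variables (9) and $Y^2$ are bounded by one. Each of their averages therefore deviates from its mean by more than $n^{-1/4}$ with probability at most $2\exp(-\sqrt n/2)$. A union bound gives the assertion. □

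**Lemma 4.** *Consider the setting of Lemma 3 b) or c). If $\Delta_n\le1/K_n$, then*

$$\big|R(f_c)-|L_n(g_c)|^{1/2}\big|\le\operatorname{pen}_n(c)+\sqrt{\Delta_n'}\qquad\text{for all }c\in\mathcal C_n.\tag{10}$$

*If B4) holds, then almost surely $\hat w_k\to0$ as $n\to\infty$, for every $k$.*

**Proof.** If $\Delta_n\le1/K_n$, then $T(t_k,\hat h_k)\le\hat w_k^2$. By (7),

$$|R(f_c)-R(Ag_c)|\le\|f_c-Ag_c\|\le\operatorname{pen}_n(c).$$

Also $\big|R(Ag_c)-|L_n(g_c)|^{1/2}\big|\le\sqrt{\Delta_n'}$, because $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$. This proves (10). By Lemma 3, almost surely $\Delta_n\le1/K_n$ for all large $n$, and then

$$-1/K_n\le T_n(t_k,\hat h_k)\le\min_{h\in\mathcal H_n}T(t_k,h)+1/K_n.$$

The sets $\mathcal H_n$ increase, so the right-hand side tends to zero by Lemma 2. □

**Proof of Theorem 1.** We work on the event of probability one on which the limits in Lemmas 3 b) and 4 hold. Let $c$ be a fixed finite vector, extended by zeros. For large $n$ it belongs to $\mathcal C_n$. Applying (10), then (5), then (10) again gives

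$$\begin{aligned}R(m_n)&\le|L_n(g_{\hat c})|^{1/2}+\operatorname{pen}_n(\hat c)+\sqrt{\Delta_n'}\\&\le|L_n(g_c)|^{1/2}+\operatorname{pen}_n(c)+\sqrt{\Delta_n'}\\&\le R(f_c)+2\operatorname{pen}_n(c)+2\sqrt{\Delta_n'}.\end{aligned}$$

Hence $\limsup_nR(m_n)\le R(f_c)$. The functions $f_c$ are dense in the real space $L_2(\mu)$, by the uniqueness theorem for Fourier transforms. So $\limsup_nR(m_n)\le R(m)$. Finally, $\mathbf E\{Y|Z_1\}=m(Z_1)$ implies $R(m_n)^2=R(m)^2+\|m_n-m\|^2$. □

**Proof of Theorem 2.** a) Mark the objects of the second model by a tilde. The population version of (3) shows that both models have the same $b_3$. Therefore they share the numbers

$$\langle u_k,u_l\rangle=\mathbf E\{\phi_k(X^{(1)})\phi_l(X^{(2)})\},\qquad\langle t^Tz\,u_k,u_l\rangle=\mathbf E\{t^Tb_3X^{(3)}\phi_k(X^{(1)})\phi_l(X^{(2)})\}.\tag{11}$$

By the first identity and Lemma 2, the map $u_k\mapsto\tilde u_k$ extends to a unitary operator $U:L_2(\mu)\to L_2(\tilde\mu)$. By the second, $U(t^Tz\,u_k)$ and $t^Tz\,\tilde u_k$ have the same inner product with every $\tilde u_l$, so they are equal. It follows from (6) that $T=\tilde T$.

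Choose $h_N\in\mathcal H$ with $T(t,h_N)\to0$. For $\xi\in\{1,Y\}$, B3) and (7) give

$$\mathbf E\{\xi\,h_N(1,X^{(1)})\}=\mathbf E\{\xi\,u_{h_N}(1,Z_1)\}\to\mathbf E\{\xi\,e^{it^TZ_1}\}$$

in both models. The left-hand side depends only on the distribution of $(X,Y)$. So the measures $\mu$ and $m\,d\mu$ have the same Fourier transforms as $\tilde\mu$ and $\tilde m\,d\tilde\mu$.

b) Define $J_n:\mathbb R^{K_n}\to L_2(\mu)$ by $J_nc=\sum_kc_ku_k$, and set

$$H_n=(J_n^*J_n+I/K_n)^{-1},\qquad\Pi_n=J_nH_nJ_n^*.$$

The singular value decomposition shows that $\Pi_n$ is a contraction and that $\|J_nc-\Pi_nJ_nc\|\le|c|/\sqrt{K_n}$. By Lemma 2, $\Pi_n\to I$ strongly. Multiplication by a coordinate $z^{(j)}$ is a bounded operator $M_j$. Thus, for $g\in\{1,m\}$, $p\ge0$ and any indices $j_1,\dots,j_p$,

$$\langle g,\Pi_nM_{j_1}\Pi_n\cdots M_{j_p}\Pi_n1\rangle\to\int g(z)\,z^{(j_1)}\cdots z^{(j_p)}\,\mu(dz).\tag{12}$$

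The left-hand side is a product of a fixed number of the matrices $H_n$ and $J_n^*M_jJ_n$ and the vectors $J_n^*g$ and $J_n^*1$. Estimate these by the empirical versions of (11), $\mathbf E\phi_k(X^{(1)})$ and $\mathbf E\{Y\phi_k(X^{(1)})\}$. The entrywise errors are $O(\gamma_n)$, and the operator norm of $H_n$ is at most $K_n$. So the product changes by $O(K_n^N\gamma_n)$ for some $N$ depending on $p$. By Lemma 3 a), we have strongly consistent estimates of all the moments in (12).

Let $\Theta$ be the set of pairs $(\mu',f)$, where $\mu'$ is a probability measure on $\{|z|\le B\}$ and $f$ is a function on this ball with supremum norm and Lipschitz constant at most $B$. It is compact under weak convergence of $\mu'$ and uniform convergence of $f$. The sequence of all moments of $\mu'$ and $f\,d\mu'$ is a continuous function from $\Theta$ to $\mathbb R^{\mathbb N}$. Choose $(\mu_n,m_n)\in\Theta$ whose moment sequence is nearest to the estimated one, in a metric for the product topology.

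Almost surely, every limit point of $(\mu_n,m_n)$ has the true moments. By the Weierstrass theorem it has the form $(\mu,f)$ with $f=m$ $\mu$-a.e. Compactness gives $\|m_n-m\|\to0$. □

We turn to Theorem 3. Deleting indicators from a simple model in $\mathcal P(3,3)$ gives a simple model in $\mathcal P(d,r)$ for any $r\le d\le3$. So it suffices to treat

$$\text{Case I: }d=r=3,\qquad\qquad\text{Case II: }r=1,\ d\text{ arbitrary}.$$

A *type* is a triple $\omega=(z,y,G_1\otimes\dots\otimes G_d)$. Here $y\in\{0,1\}$ is its *response*, the *marginals* $G_j$ are finitely supported probability measures on $[-5,5]$ with $G_1=\dots=G_r$, and the *level* $z$ is the mean of every $G_j$. A *population* is a countable sum $\pi=\sum_\ell p_\ell\,\omega^\ell$ of types with positive summable weights. The type $\omega$ has the observable measure $\Phi(\omega)=G_1\otimes\dots\otimes G_d\otimes\delta_y$, and we extend $\Phi$ linearly, also to signed weights.

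A population of mass one with distinct levels defines a model. We draw a type, let $Z_1$ be its level and $Y=Z_2$ its response, and draw $X$ from the product of its marginals. Then $(X,Y)$ has distribution $\Phi(\pi)$.

Call a type *regular* if its marginals are concentrated on $[-4,4]$ and either $y=1$ and $|z|\le1$, or $y=0$ and $|z|\ge2$. The next lemma allows us to move a large atom, and to remove a small one, without changing the observable distribution.

**Lemma 5.** *In both cases there exist $z_0>0$, regular types $\omega_z$ with level $z$ and response $1$ for $0\le z\le z_0$, a type $\omega^*$ with level $0$, response $0$ and marginals on $[-4,4]$, and a finite population $\varrho$ of mass one consisting of regular types, with the following properties.*

*(i) The levels in $\varrho$ are distinct and lie outside $[0,z_0]$. For each $z\in[0,z_0]$ and each $j$, the $j$-th marginals of $\omega_z$, $\omega^*$ and the types in $\varrho$ are linearly independent.*

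*(ii) Let $\eta>0$. If $\zeta>0$ is small enough, then for all $\alpha\in[-1,1]$ and $\tau\in[0,\zeta]$ there is a finite population $\sigma$ of regular types with*

$$\Phi(\sigma)=\Phi\big(\eta\varrho+\eta\omega_0+\alpha(\omega_\zeta-\omega_0)+\tau\omega^*\big).\tag{13}$$

**Proof.** *Case I.* Let $F_z$ and $F_z'$ be the distributions with mean $z$ on $\{-1,1\}$ and on $\{-4,4\}$, respectively. Set

$$\omega_z=(z,1,F_z^{\otimes3}),\quad\omega_z'=(z,0,(F_z')^{\otimes3}),\quad\omega^*=\omega_0',\quad\varrho=\tfrac12\omega_{1/2}+\tfrac12\omega_3',\quad z_0=\tfrac14.$$

Then (i) holds. Both $\Phi(\omega_z)$ and $\Phi(\omega_z')$ are cubic polynomials in $z$. To prove (ii), it therefore suffices to match the moments of orders $0$ to $3$ of the levels, separately for the two responses.

For response $1$, let $\mathcal M\subset\mathbb R^4$ be the convex cone generated by the vectors $(1,z,z^2,z^3)$ with $|z|\le1$. The moment vector of $\eta\delta_0+\frac\eta2\delta_{1/2}$ is an interior point of $\mathcal M$. Otherwise a supporting hyperplane would give a nonzero polynomial of degree at most three which is nonnegative on $[-1,1]$ and vanishes at $0$ and $1/2$. Both zeros would be double, which is impossible. (This argument is classical, cf. Karlin and Studden (1966).) For small $\zeta$ the moment vector thus stays in $\mathcal M$ when $\alpha(\delta_\zeta-\delta_0)$ is added.

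For response $0$, we have to match $\frac\eta2(\delta_3+v\delta_0)$, where $v=2\tau/\eta\le1/4$ for small $\zeta$. Put $b=15/(5-4v)\in[3,4)$. The nonnegative measure

$$\frac{3vb}{10(b+2)}\,\delta_{-2}+\frac{3vb}{2(b-2)}\,\delta_2+\frac{5-4v}{b^2-4}\,\delta_b$$

gives the same integrals as $\delta_3+v\delta_0$ to $(z-2)(z-b)$, $(z+2)(z-b)$, $z^2-4$ and $(z^2-4)(z-b)$. These four polynomials span all polynomials of degree at most three, and $\omega_{-2}'$, $\omega_2'$ and $\omega_b'$ are regular.

*Case II.* Choose disjoint sets $S_1\subset[-1,1]$ and $S_0\subset[-4,4]$ of $d+2$ points each, with $\pm1\in S_1$ and $\pm4\in S_0$. On each $S_y$ choose $d+2$ linearly independent, strictly positive probability vectors. The first is to have mean $0$. The others are to have distinct means, in $(1/2,1)$ if $y=1$ and in $(2,3)$ if $y=0$. They can be chosen successively, since each choice only has to avoid finitely many proper affine subspaces in an open part of the simplex.

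The $d$-th powers of these vectors define types with response $y$. Let $\omega_0$ and $\omega^*$ be those of level $0$ with responses $1$ and $0$, and let $\varrho$ be uniform on the other $2d+2$ types. Obtain $\omega_z$ by adding $\frac z2(\delta_1-\delta_{-1})$ to each marginal of $\omega_0$. Then (i) holds for small $z_0$.

Fix $y$. Let $E(z)$ be the affine space of signed measures on $S_y$ with mass one and mean $z$. Let $\mathcal V$ be the span of all products $G_1\otimes\dots\otimes G_d$ whose factors lie in a common $E(z)$, $z\in\mathbb R$. Let $\mathcal M\subset\mathcal V$ be the convex cone generated by the products which belong to regular types with response $y$. We claim that the part of $\varrho$ with response $y$ gives an interior point of $\mathcal M$ in $\mathcal V$.

Suppose not. Then there is a nonzero linear functional $\Lambda$ on $\mathcal V$ which is nonnegative on $\mathcal M$ and vanishes at this point. Hence $\Lambda(G^{\otimes d})=0$ for each of the $d+1$ marginals $G$ on $S_y$ which occur in $\varrho$. Let $z_G$ be the mean of $G$. On $E(z_G)^d$ the function $\Lambda(G_1\otimes\dots\otimes G_d)$ is affine in each argument. It is nonnegative on an open product neighborhood of $(G,\dots,G)$ and zero at that point. An affine function with a local minimum is constant. Varying one argument after the other, we see that the function vanishes on the neighborhood, and therefore on all of $E(z_G)^d$.

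Now let $G_1,\dots,G_d\in E(z)$ for any $z$, and let $e$ be a signed measure on $S_y$ with mass $0$ and first moment $1$. The polynomial

$$s\mapsto\Lambda\Big(\bigotimes_{j=1}^d\big(G_j+(s-z)e\big)\Big)$$

has degree at most $d$ and vanishes at the $d+1$ points $z_G$. So it vanishes at $s=z$. Thus $\Lambda=0$, a contradiction.

The claim implies (ii). The terms $\alpha(\omega_\zeta-\omega_0)$ and $\tau\omega^*$ give elements of the respective spaces $\mathcal V$ which tend to zero with $\zeta$, uniformly in $\alpha$ and $\tau$. The remaining term $\eta\omega_0$ is itself regular. □

We need one more operation. To *mark* a finite population of regular types with strength $\theta\in(0,1/40]$, give each of its types a point $x\in(4,5)$ that has not been used before, and replace every marginal $G_j$ of that type by $(1-\theta)G_j+\theta\delta_x$. This has three effects.

- The level $z$ becomes $(1-\theta)z+\theta x$. We choose the points so that the new levels differ from each other and from the finitely many levels used so far.
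- Each level moves by less than $1/4$, so each marked type satisfies $y=m_0(z)$.
- For a population of mass at most one, $\Phi$ changes by at most $d\theta$ in $d_{TV}$.

Consider a population of mass one with distinct levels, made up of $\varrho$, one $\omega_z$, possibly $\omega^*$, and countably many marked types. It defines a simple model. Only completeness has to be checked. If $g\in L_1(\mu)$ and $\mathbf E\{g(Z_1)|X^{(j)}\}=0$, then $\sum_\ell p_\ell\,g(z^\ell)\,G_j^\ell$ is the zero measure. Evaluating it at the marks shows that $g$ vanishes at the levels of all marked types. Lemma 5 (i) then shows that $g$ vanishes at the other levels.

**Proof of Theorem 3.** We alternate between two kinds of models and wait each time until the estimate has settled. Arguments of this form are known from estimation for ergodic processes, cf. Adams and Nobel (1998).

Let $\eta_k=2^{-k}/8$. We construct populations

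$$P_k=\alpha_k\omega_0+\beta_k\varrho+\sigma_k$$

of mass one, where $\sigma_k$ is a finite population of marked types, together with tolerances $\theta_k$ and sample sizes $n_k$. Start with $\alpha_1=\beta_1=1/2$, $\sigma_1=0$, $\theta_1=1/40$ and $n_0=0$. Given $P_k$ and $\theta_k$, proceed in three steps.

*Step 1: move the large atom away from $0$.* Choose $\zeta_k$ according to Lemma 5 (ii) for $\eta=\eta_k$, different from all levels used so far. Put $\tau_k=\min(\zeta_k,\eta_k,\theta_k)$. Take $\sigma$ from (13) with $\alpha=-(\alpha_k-\eta_k)$ and $\tau=0$, so that

$$\Phi(\alpha_k\omega_0+\eta_k\varrho)=\Phi\big((\alpha_k-\eta_k)\omega_{\zeta_k}+\sigma\big).$$

Let $\sigma_k'$ be $\sigma$ marked with strength $\theta_k$, and set

$$Q_k=(\alpha_k-\eta_k)\omega_{\zeta_k}+\tau_k\omega^*+(\beta_k-\eta_k-\tau_k)\varrho+\sigma_k+\sigma_k'.$$

This population has mass one, and

$$d_{TV}(\Phi(P_k),\Phi(Q_k))\le\tau_k+d\theta_k\le(d+1)\theta_k.\tag{14}$$

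*Step 2: wait.* The population $Q_k$ defines a simple model with finitely many levels. In it, $Z_1=0$ has probability $\tau_k>0$, and the regression function vanishes at $0$. By the assumed consistency there is an $n_k>n_{k-1}$ with

$$\mathbf P_{Q_k}\{|m_{n_k}(0)|>1/2\}\le1/k.\tag{15}$$

Set $\theta_{k+1}=\min(\theta_k/2,\,1/(kn_k))$.

*Step 3: move the large atom back and remove $\omega^*$.* Take $\sigma$ from (13) with $\alpha=\alpha_k-\eta_k$ and $\tau=\tau_k$, so that

$$\Phi\big((\alpha_k-\eta_k)\omega_{\zeta_k}+\tau_k\omega^*+\eta_k\varrho\big)=\Phi\big((\alpha_k-2\eta_k)\omega_0+\sigma\big).$$

Let $\sigma_k''$ be $\sigma$ marked with strength $\theta_{k+1}$. Define $P_{k+1}$ by

$$\alpha_{k+1}=\alpha_k-2\eta_k,\qquad\beta_{k+1}=\beta_k-2\eta_k-\tau_k,\qquad\sigma_{k+1}=\sigma_k+\sigma_k'+\sigma_k''.$$

It has mass one, and

$$d_{TV}(\Phi(Q_k),\Phi(P_{k+1}))\le d\theta_{k+1}.\tag{16}$$

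Since $\sum_k\eta_k=1/8$, the numbers $\alpha_k$ decrease to some $\alpha_\infty\ge1/4$, and the $\beta_k$ decrease to some $\beta_\infty\ge1/8$. In particular, all weights above are positive. The $\sigma_k$ increase to a population $\sigma_\infty$. The limit

$$P=\alpha_\infty\omega_0+\beta_\infty\varrho+\sigma_\infty$$

has mass one and distinct levels, so it defines a simple model. It does not contain $\omega^*$, and all its types satisfy $y=m_0(z)$. Its regression function is therefore $m_0$.

We have $\Phi(P_k)\to\Phi(P)$ in $d_{TV}$. By (14) and (16),

$$d_{TV}(\Phi(Q_k),\Phi(P))\le(2d+1)\sum_{j>k}\theta_j\le\frac{4d+2}{kn_k}.$$

The distributions of samples of size $n_k$ from the two models thus differ by at most $(4d+2)/k$, and randomization cannot increase this distance. With (15) we obtain

$$\mathbf P_P\{|m_{n_k}(0)|>1/2\}\le(4d+3)/k\to0.$$

On the complementary event the $L_2$ error under $P$ is at least $\alpha_\infty|m_{n_k}(0)-1|^2\ge1/16$. □

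**Proof of Corollary 1.** Theorem 1 shows that (iii) implies (i), and (i) implies (ii). Suppose that (iii) fails. If $Z_1$ takes finitely many values, then the regression function has a polynomial version. So for $q=1$, Theorem 3 shows that (ii) fails.

For $q>1$, take a univariate model and append the same vector of $q-1$ independent fair signs, independent of everything else, to $Z_1$ and to every $X^{(j)}$. This preserves B1)–B5) and the smoothness of the regression function. The signs can be simulated. An estimate as in (ii), evaluated at $(z,1,\dots,1)$, then gives a randomized univariate estimate whose $L_2$ error is at most $2^{q-1}$ times as large. This contradicts Theorem 3. □

**Proof of Theorem 4.** a) Use $\hat b_3=\hat b_4=1$. Let $\tilde c$ minimize

$$\sup_{|z|\le1}|f(z)-f_c(z)|+\operatorname{pen}_n(c)$$

over $\mathcal C_n$, and let $v_n$ be the minimal value. Let $I_n$ be the closed interval with center $|L_n(g_{\tilde c})|^{1/2}$ and radius $v_n+K_n^{-1/2}$. Since $|Z_1|\le1$, inequality (10) shows that $R(f)\in I_n$ whenever $\max(\Delta_n,\Delta_n')\le1/K_n$. Lemma 3 c) gives the uniform coverage.

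By the Stone–Weierstrass theorem, the functions $f_c$ are dense in $C[-1,1]$. Under B4), Lemma 4 gives $\operatorname{pen}_n(c)\to0$ a.s. for every fixed $c$. Hence $v_n\to0$ a.s.

b) We argue in the manner of Bahadur and Savage (1956). Let $g_z$ be the conditional densities with respect to the probability measure $\lambda$, with $c\le g_z\le1/c$ for some $c>0$. Let $Z$ and $Z'$ be conditionally independent copies of $Z_1$ given $Y$. By assumption, $\mathbf E(Z-Z')^4>0$.

Put $s=1/2+c^2$. Let $V$ be independent of $(Y,Z,Z')$, equal to each of $1/2\pm s$ with probability $1/(8s^2)$, and equal to $1/2$ otherwise. Its first three moments are those of a fair variable on $\{0,1\}$. Its fourth moment is larger by $s^2/4-1/16>0$.

The function $G=(1-V)g_Z+Vg_{Z'}$ is a random probability density, because $(1+c^2)c-c^2/c>0$. Draw three indicators independently from $G$. Since $G^{\otimes3}$ is a cubic polynomial in $V$, these indicators and $Y$ have the original joint distribution. The mean of $G$ is $\tilde Z=Z+V(Z'-Z)$. The variable $(\tilde Z^2-Y)^2$ is a polynomial in $V$ of degree at most four, in which $V^4$ has the coefficient $(Z-Z')^4$. Hence

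$$\mathbf E(\tilde Z^2-Y)^2=R(f)^2+\Gamma,\qquad\Gamma=\Big(\frac{s^2}4-\frac1{16}\Big)\mathbf E(Z-Z')^4>0.$$

As $L_1(\lambda)$ is separable, $G$ can be approximated in expected $L_1$ distance by a function of $G$ whose values are finitely many probability densities. Mix each of these with an arbitrarily small mass at its own point of $(-1,1)$. Choose the points so that they are not atoms of $\lambda$ and the resulting means are distinct. Take the mean as the latent variable, and draw the indicators from the corresponding distribution. This is a model in $\mathcal B(3)$, and evaluation at the added points shows that it satisfies B4).

For each $n$ we thus obtain such a model in which the squared value of $R(f)$ exceeds the original one by at least $\Gamma/2$, and whose observable distribution is within $n^{-2}$ of the original one in $d_{TV}$. Let $\beta>1/2$ be the lower limit of the coverage probabilities in the statement. Under the original model, $I_n$ contains both values of $R(f)$ with probability at least $2\beta-1-o(1)$. The distance between these values is bounded away from zero, so the length of $I_n$ does not tend to zero in probability. □
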